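\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\Gamma}
\newcommand{\Ch}{\mathcal C}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ap}{\mathcal L}
\newcommand{\ball}{\mathsf B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
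\newcommand{\rank}{\operatorname{rank}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm s}}
\newcommand{\roadmap}[1]{\par\medskip\noindent
 \fbox{\parbox{.97\linewidth}{#1}}\par\medskip}

\title{\textbf{Majorizing-measure bounds\\ in the realized weak metric}\\[.3em]
\large Finite families of predictable Gaussian sums in $2$-smooth spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider predictable Gaussian sums $f_j(t)$ in a $(2,D)$-smooth Banach space,
indexed by a finite set $T$ with a fixed probability measure $\mu$. Bednorz and
{\L}ochowski bounded the $L^p$ norm of their oscillation by
$CD\|\G_\mu(d)+\sqrt p\,\Delta_d\|_{L^p}$, where $d$ is the random
square-function metric, $\Delta_d$ its diameter and $\G_\mu(d)$ its ball-mass
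integral. We move the entropy to the smaller random metric $\sigma$ defined by
the weak square function. Under the same hypotheses, for $p\ge1$,
\[
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}
 \le C\norm{\min\big\{\G_\mu(d)+D\Delta_d,\
 \G_\mu(\sigma)+D\Delta_d\LL(T)\big\}+\sqrt p\,\Delta_\sigma}_{L^p},
\]
where $\LL(T)=\log(e\log(e|T|))$. This follows from a pointwise bound in which
the geometric term is subtracted outcome by outcome. The order of $\LL(T)$ is
optimal for an inequality valid in all such spaces and for all $D$. In Hilbert
spaces the optimal order is $\sqrt{\LL(T)}$, and there we prove a bound by two
separate ball-mass integrals, with no dependence on $|T|$.
\end{abstract}

\tableofcontents

\section*{Reading guide}
The three theorems are stated in Section~\ref{sec:setting}. The general one is
proved in Sections~\ref{sec:input}--\ref{sec:consequences}.
Section~\ref{sec:hilbert} treats Hilbert spaces. The lower bounds in
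Section~\ref{sec:sharp} need only the definitions.

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\sn B$; $\wn B$ & Strong and weak square functions of a coefficient sequence.\\
$d$; $\sigma$ & The corresponding random pseudometrics on $T$; $\sigma\le d$.\\
$\ell(S)$; $\Delta_\delta(S)$ & $\log(e/\mu(S))$; the diameter of $S$ in a pseudometric $\delta$.\\
$\G_\mu$; $\Lambda_\mu$ & Integrals of $\sqrt\ell$ and $\sqrt{1+\log\ell}$ over the radii of balls.\\
$C$ & A numerical constant, not always the same.\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction: from one square function to two}

A Gaussian vector in a Banach space has two sizes. Its strong variance
$\E\|G\|^2$ locates the norm, and its weak variance
$\sup_{\|x^*\|\le1}\E x^*(G)^2$ governs the fluctuations of the norm. For the
standard Gaussian vector in $\R^n$ they are $n$ and $1$. The entropy term of a
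chaining argument pays for fluctuations, so one expects it to involve only the
weak variance.

We determine how far this expectation is correct when the coefficients of a
Gaussian sum are predictable. Both variances then define random metrics. The
entropy can indeed be computed in the weak one, but the strong diameter has to
be paid more than once. The necessary multiple is an iterated logarithm, whose
power depends on the class of target spaces.

\subsection{Historical background}

Ball-mass integrals characterize the size of scalar Gaussian processes
\cite{Tal87}, and upper bounds can be proved by averaging over balls
\cite{Bed06}. Block, Dagan and Rakhlin \cite{BDR21} brought path-dependent balls
to sequential problems. Our starting point is the main theorem of Bednorz and
{\L}ochowski \cite{BL26}:
\begin{equation}\label{eq:BL}
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}
 \le CD\norm{\G_\mu(d)+\sqrt p\,\Delta_d}_{L^p},\qquad p\ge1.
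\end{equation}
Like the inequalities of Pinelis \cite{Pin94} and the weighted maximal
inequality of Cox and van Winden \cite{CvW24}, it uses the strong square
function throughout, and $D$ multiplies every term.

For \emph{deterministic} matrices and a Euclidean target, Krahmer, Mendelson and
Rauhut \cite[Theorem~3.5(a)]{KMR14} separate the two variances completely. In
our notation their estimate gives the bound
\begin{equation}\label{eq:KMR}
 C\big(\G_\mu(\sigma)+\Delta_d+\sqrt p\,\Delta_\sigma\big).
\end{equation}
For a single Hilbert-valued martingale, there are also bounds that distinguish
the trace of the predictable covariance from its operator norm; see Janz
\cite{Janz26} and the references there. Pointwise forms of the
majorizing-measure bound, for deterministic metrics, are studied by Xu
\cite{Xu26} and by Hu and Simchi-Levi \cite{HS26}.

\subsection{The contribution of this paper}

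Theorem~\ref{thm:main} has the hypotheses of \eqref{eq:BL} and implies it. It
removes $D$ from the entropy and moment terms, and allows both to be computed in
the weak metric. Theorem~\ref{thm:hilbert} sharpens the strong-metric term in
Hilbert spaces. Theorem~\ref{thm:sharp} gives a matching lower bound in each
case. In particular, \eqref{eq:KMR} is false for predictable coefficients. The
gain over \eqref{eq:BL} can be exponential, even after $\mu$ is optimized there
(Remark~\ref{rem:gain}).

Several tools are borrowed. Integrating against a fixed measure before choosing
random sets is the method of \cite{BL26}. Our supermartingale rests on the
Gaussian infimum-convolution inequality \cite{Mau91,Tal96,BG99}; the use of such
inequalities along a filtration goes back to Marton \cite{Mar96}, see also
\cite{DGW04}. The function \eqref{eq:Psi} is of a kind familiar from
Burkholder's method, compare \cite{BS15}. Lemma~\ref{lem:online} uses a
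continuous version of the thresholding rule of online principal component
analysis \cite{BGKL15,KL15}, which also resembles Cuculescu's construction
\cite{Cuc71}. The space in Section~\ref{sec:sharp} combines a tree norm in the
spirit of James \cite{Jam74} with a standard renorming device, a sum of convex
penalties of which few are active at any point \cite{DGZ93}.

\section{Setting, notation and the main theorems}\label{sec:setting}

\subsection{The strong and the weak metric}

Let $X$ be a real separable Banach space that is $(2,D)$-smooth, $D\ge1$:
\begin{equation}\label{eq:smooth}
 \|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2,\qquad x,y\in X.
\end{equation}
We are given a filtration $(\F_j)_{j=0}^N$ and standard Gaussian vectors
$\gamma_i\in\R^{m_i}$, with $\gamma_i$ measurable for $\F_i$ and independent of
$\F_{i-1}$. A sequence $B=(B_i)_{i=1}^N$ of random operators
$B_i:\R^{m_i}\to X$ is \emph{predictable} if $B_i$ is $\F_{i-1}$-measurable. For
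any sequence, put
\begin{gather*}
 M_j(B)=\sum_{i\le j}B_i\gamma_i,\qquad M^*(B)=\max_{j\le N}\|M_j(B)\|,\\
 \sn B=\Big(\sum_i\|B_i\|_\gamma^2\Big)^{1/2},\qquad
 \wn B=\sup_{\|x^*\|\le1}\Big(\sum_i|B_i^*x^*|^2\Big)^{1/2}.
\end{gather*}
Here $\|B_i\|_\gamma^2$ is the integral of $\|B_ig\|^2$ in $g$ for the standard
Gaussian measure. Equivalently, $\wn B$ is the norm of the operator
$h\mapsto\sum_iB_ih_i$ on the Euclidean space $\bigoplus_i\R^{m_i}$. Clearly
$\wn B\le\sn B$.

Let $T$ be a finite nonempty set and let $A(t)$, $t\in T$, be predictable
sequences. The field and its two pseudometrics are
\[
 f_j(t)=M_j(A(t)),\qquad d(t,u)=\sn{A(t)-A(u)},\qquad
 \sigma(t,u)=\wn{A(t)-A(u)}.
\]
Fix a deterministic probability measure $\mu$ on $T$ with full support, and set
\[
 f^*(t)=\max_j\Big\|f_j(t)-\int_Tf_j\,d\mu\Big\|.
\]
The oscillation $\osc_Tf_j=\max_{t,u}\|f_j(t)-f_j(u)\|$ is at most
$2\max_tf^*(t)$.

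\subsection{Three functionals and three theorems}

For $\varnothing\ne S\subset T$, write $\ell(S)=\log(e/\mu(S))$, and let $\mu_S$
be $\mu$ conditioned on $S$. For a pseudometric $\delta$, let
$\ball_\delta(t,r)$ be the closed ball, $\Delta_\delta(S)$ the diameter of $S$,
and $\Delta_\delta=\Delta_\delta(T)$.

\begin{definition}
The ball-mass integrals at $t$ are
\[
 \G_\mu(\delta;t)=\int_0^{\Delta_\delta}\sqrt{\ell(\ball_\delta(t,r))}\,dr,\qquad
 \Lambda_\mu(\delta;t)=\int_0^{\Delta_\delta}
       \sqrt{1+\log\ell(\ball_\delta(t,r))}\,dr,
\]
and $\G_\mu(\delta)=\max_t\G_\mu(\delta;t)$. The \emph{chain functional} is
\begin{equation}\label{eq:chain}
 \Ch_\mu(t)=\min_{T=S_0\supset\dots\supset S_k=\{t\}}\ \sum_{n=0}^{k-1}
 \Big[\Delta_\sigma(S_n)\sqrt{\ell(S_{n+1})}+D\Delta_d(S_n)\Big].
\end{equation}
The minimum is over chains of any length and is taken separately for each
outcome.
\end{definition}

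Note that $\Delta_\delta\le\Lambda_\mu(\delta;t)\le\G_\mu(\delta;t)$. Recall that
$\LL(T)=\log(e\log(e|T|))$.

\begin{theorem}[Chaining in the weak metric]\label{thm:main}
In the setting above, for every $p\ge1$,
\begin{equation}\label{eq:main}
 \Big\|\max_{t\in T}\big(f^*(t)-60\,\Ch_\mu(t)\big)_+\Big\|_{L^p}
 \le100\sqrt p\,\|\Delta_\sigma\|_{L^p}.
\end{equation}
Consequently,
\begin{equation}\label{eq:osc}
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}
 \le C\norm{\min\big\{\G_\mu(d)+D\Delta_d,\
 \G_\mu(\sigma)+D\Delta_d\LL(T)\big\}+\sqrt p\,\Delta_\sigma}_{L^p}.
\end{equation}
\end{theorem}

The first entry of the minimum already gives \eqref{eq:BL}. When $X=\R$ the two
metrics coincide, and the improvement lies only in the pointwise form
\eqref{eq:main}.

\begin{theorem}[Hilbert spaces]\label{thm:hilbert}
If moreover $X$ is a Hilbert space, then for every $p\ge1$,
\begin{equation}\label{eq:hilbert}
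 \Big\|\max_{t\in T}\big(f^*(t)-C\G_\mu(\sigma;t)-C\Lambda_\mu(d;t)\big)_+
 \Big\|_{L^p}\le C\sqrt p\,\|\Delta_\sigma\|_{L^p}.
\end{equation}
In particular, \eqref{eq:osc} holds with $D=1$ and with $\sqrt{\LL(T)}$ in place
of $\LL(T)$.
\end{theorem}

\begin{theorem}[Both iterated logarithms are needed]\label{thm:sharp}
Let $K,R\ge2$ be integers. In each of the following cases there is a field as
above, with $\mu$ uniform, $|T|\ge2^K$, $\LL(T)\le CK\log R$ and
$O:=\E\osc_Tf_N\in(0,\infty)$, such that $\G_\mu(\sigma)\le CO/\sqrt R$ almost
surely.
\begin{enumerate}
\item[(i)] $X$ is a finite-dimensional $(2,D)$-smooth space, $D=45K^5$, and
$D\Delta_d\le CO/K$ almost surely.
\item[(ii)] $X$ is Euclidean and $\Delta_d\le CO/\sqrt K$ almost surely.
\end{enumerate}
Hence, however large the constant $C_0$, the inequality
\begin{equation}\label{eq:false}
 \E\osc_Tf_N\le C_0\E\G_\mu(\sigma)+\psi(\LL(T))\,D\,\E\Delta_d
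\end{equation}
cannot hold for all $D$ and all $(2,D)$-smooth spaces if $\psi(x)=o(x)$ as
$x\to\infty$. It cannot hold for all Euclidean spaces, with $D=1$, if
$\psi(x)=o(\sqrt x)$.
\end{theorem}

\roadmap{\textbf{Proof map.} Section~\ref{sec:input} shows that the excess of
$M^*(B)$ over $2D\sn B$ is controlled by $\wn B$ alone.
Section~\ref{sec:averaging} averages this excess over sets chosen after the
noise. Each link of a chain then costs one strong diameter. In a Hilbert space,
Section~\ref{sec:hilbert} replaces the coefficients by predictable low-rank
approximations, which makes these costs square-summable.}

\section{The probabilistic input: the excess over the strong square function}
\label{sec:input}

We use one external probabilistic result, the dual form \cite{BG99} of
Talagrand's transportation inequality \cite{Tal96}. If $g$ is a standard Gaussian
vector in $\R^m$ and $\varphi:\R^m\to\R$ is Lipschitz, then
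\begin{equation}\label{eq:BG}
 \E\exp\Big(\inf_{h\in\R^m}\big\{\varphi(g-h)+\tfrac12|h|^2\big\}\Big)
 \le\exp\E\varphi(g).
\end{equation}
(The bounded case extends to this one by truncation and Fatou's lemma.) For
$x\in X$ and $a\ge0$, define
\begin{equation}\label{eq:Psi}
 \Psi(x,a)=\sqrt{\|x\|^2+a}-2\sqrt a.
\end{equation}
This function is $1$-Lipschitz in $x$.

\begin{lemma}[One step]\label{lem:step}
If $U:\R^m\to X$ is linear and $b=D^2\|U\|_\gamma^2$, then
$\E\Psi(x+Ug,a+b)\le\Psi(x,a)$.
\end{lemma}

\begin{proof}
Symmetry and \eqref{eq:smooth} give $\E\|x+Ug\|^2\le\|x\|^2+b$. By concavity of
the square root,
\[
 \E\sqrt{\|x+Ug\|^2+a+b}\le\sqrt{\|x\|^2+a+2b}
 \le\sqrt{\|x\|^2+a}+\sqrt{a+2b}-\sqrt a.
\]
Now use $\sqrt{a+2b}+\sqrt a\le2\sqrt{a+b}$.
\end{proof}

Define the \emph{excess} of $B$ by $Y(B)=(M^*(B)-2D\sn B)_+$.

\begin{lemma}[Splitting the excess by scales]\label{lem:excess}
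For predictable $B$ there are random variables $\xi_k\ge0$, $k\in\Z$, such that
$Y(B)\le\sum_k\xi_k$, $\xi_k=0$ on $\{\wn B\le2^{k-1}\}$, and
\begin{equation}\label{eq:xi}
 \E\big[\exp(\xi_k^2/4^{k+1})-1\big]\le\Pp\{\wn B>2^{k-1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $M_j=M_j(B)$, $a_j=D^2\sum_{i\le j}\|B_i\|_\gamma^2$ and $G_j=\Psi(M_j,a_j)$.
Let $\beta_j$ be the weak norm of $(B_1,\dots,B_j)$, with $\beta_0=0$. The
sequence $(\beta_j)$ is predictable and nondecreasing.

Fix an integer $0\le l<N$ and $\lambda>0$. For $j\ge l$, let
\[
 H_j=\inf_{h_{l+1},\dots,h_j}\Big\{\lambda\Psi\Big(M_j-\sum_{l<i\le j}B_ih_i,\ a_j\Big)
 +\frac12\sum_{l<i\le j}|h_i|^2\Big\}-\lambda G_l.
\]
The infimum may be restricted to rational vectors, so $H$ is adapted. We have
$H_l=0$, and the Lipschitz property gives
\begin{equation}\label{eq:Hlower}
 H_j\ge\lambda(G_j-G_l)+\inf_{r\ge0}\big(\tfrac12r^2-\lambda\beta_jr\big)
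 =\lambda(G_j-G_l)-\tfrac12\lambda^2\beta_j^2.
\end{equation}
We claim that $(e^{H_j})_{j\ge l}$ is a supermartingale. Let $j>l$, fix rational
$h_{l+1},\dots,h_{j-1}$, and put $x=M_{j-1}-\sum_{l<i<j}B_ih_i$. Given
$\F_{j-1}$, apply \eqref{eq:BG} to $\varphi(y)=\lambda\Psi(x+B_jy,a_j)$, and then
Lemma~\ref{lem:step}. This yields
\[
 \E[e^{H_j}\mid\F_{j-1}]
 \le\exp\Big(\lambda\Psi(x,a_{j-1})+\frac12\sum_{l<i<j}|h_i|^2-\lambda G_l\Big).
\]
The countable infimum of the right-hand side is $e^{H_{j-1}}$, as claimed.

Let $I_k=\{j:2^{k-1}<\beta_j\le2^k\}$, and put
\[
 \xi_k=\max_{j\in I_k}\big(G_j-G_{\min I_k-1}\big)_+,
\]
with $\xi_k=0$ if $I_k$ is empty. The nonempty $I_k$ are consecutive intervals.
They cover all times except an initial segment on which $B_j=0$ and $G_j=0$. Thus
$\|M_j\|-2D\sn B\le G_j\le\sum_k\xi_k$ for all $j$.

The event $\{\min I_k=l+1\}$ belongs to $\F_l$. On it, \eqref{eq:Hlower} with
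$\lambda=4^{-k}u$ and the maximal inequality for nonnegative supermartingales
give $\Pp\{\xi_k>u\mid\F_l\}\le\exp(-u^2/(2\cdot4^k))$ for $u>0$. Summing over
$l$, we find
\[
 \Pp\{\exp(\xi_k^2/4^{k+1})>y\}\le y^{-2}\,\Pp\{\wn B>2^{k-1}\},\qquad y>1.
\]
Integration over $y$ proves \eqref{eq:xi}.
\end{proof}

\section{Averaging over sets chosen after the noise}\label{sec:averaging}

\subsection{One random variable for all scales}

The next statement allows a different fixed measure at each scale. This freedom
is used in Section~\ref{sec:hilbert}.

\begin{proposition}[Averaged excess]\label{prop:average}
Let $(B^\theta)_{\theta\in\Theta}$ be a countable family of predictable sequences,
and let $\pi_m$, $m\in\Z$, be deterministic probability measures on $\Theta$. Let
$p\ge1$ and suppose that $W=\sup_\theta\wn{B^\theta}\in L^p$. There is a random
variable $\zeta\ge0$ with $\|\zeta\|_{L^p}\le8\|W\|_{L^p}$ such that, almost
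surely,
\begin{equation}\label{eq:average}
 \int Y(B^\theta)\,d\eta(\theta)\le10\cdot2^m\sqrt q+7\sqrt{p\,\zeta\,2^m}
\end{equation}
simultaneously for all $m\in\Z$, all $q\ge1$, and all probability measures
$\eta\le e^q\pi_m$ carried by $\{\theta:\wn{B^\theta}\le2^m\}$.
\end{proposition}

\begin{proof}
Let $\xi_k^\theta$ be given by Lemma~\ref{lem:excess}, and define
\[
 \zeta^p=\sum_{m\in\Z}\sum_{k\le m}2^{k-m}2^{kp}
 \int\big[\exp\big((\xi_k^\theta)^2/4^{k+1}\big)-1\big]\,d\pi_m(\theta).
\]
By \eqref{eq:xi},
$\E\zeta^p\le2\sum_k2^{kp}\Pp\{2W>2^k\}\le4\E(2W)^p$, which gives the norm bound.

Fix an outcome and admissible $m,q,\eta$. For $k>m$, the variables $\xi_k^\theta$
vanish on the support of $\eta$. For $k\le m$, Jensen's inequality gives
\[
 4^{-k-1}\Big(\int\xi_k^\theta\,d\eta\Big)^2
 \le\log\big(1+e^q2^{m-k}(2^{-k}\zeta)^p\big)
 \le q+(m-k+1)+p\,2^{-k}\zeta.
\]
Hence
$\int\xi_k^\theta\,d\eta\le2^{k+1}(\sqrt q+\sqrt{m-k+1})+2\sqrt{p\zeta2^k}$. Sum
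over $k\le m$, using $\sum_{a\ge0}2^{-a}\sqrt{a+1}\le3$ and
$\sum_{a\ge0}2^{-a/2}\le7/2$.
\end{proof}

\subsection{Summing along a chain}

\begin{proof}[Proof of \eqref{eq:main}]
We may assume $\Delta_\sigma\in L^p$. Apply Proposition~\ref{prop:average} with
$\Theta=T^2$, $B^{(v,w)}=A(v)-A(w)$ and $\pi_m=\mu\otimes\mu$. Then
$W=\Delta_\sigma$.

Fix an outcome, and let $\varnothing\ne S'\subset S$ with $\Delta_\sigma(S)>0$.
Take $\eta=\mu_S\otimes\mu_{S'}$, $q=2\ell(S')$, and $m$ with
$\Delta_\sigma(S)\le2^m<2\Delta_\sigma(S)$. From \eqref{eq:average},
\begin{equation}\label{eq:link}
 \max_j\Big\|\int f_j\,d\mu_S-\int f_j\,d\mu_{S'}\Big\|
 \le2D\Delta_d(S)+30\Delta_\sigma(S)\sqrt{\ell(S')}
 +10\sqrt{p\zeta\Delta_\sigma(S)}.
\end{equation}
Take a minimizing chain in \eqref{eq:chain}. Put $n_0=0$. As long as
$\Delta_\sigma(S_{n_i})>0$, let $n_{i+1}$ be the first $n$ with
$\Delta_\sigma(S_n)\le\frac12\Delta_\sigma(S_{n_i})$. Then
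\[
 \Delta_\sigma(S_{n_i})\le2\Delta_\sigma(S_{n_{i+1}-1}),\qquad
 \Delta_\sigma(S_{n_i})\le2^{-i}\Delta_\sigma.
\]
The last selected set has weak diameter zero, so $f_j=f_j(t)$ on it. Summing
\eqref{eq:link} over consecutive selected sets gives
\[
 f^*(t)\le60\,\Ch_\mu(t)+35\sqrt{p\zeta\Delta_\sigma}\qquad\text{for all }t\in T.
\]
Finally, $\|\sqrt{\zeta\Delta_\sigma}\|_{L^p}\le\sqrt8\,\|\Delta_\sigma\|_{L^p}$ by
Cauchy--Schwarz, and $35\sqrt8<100$.
\end{proof}

\section{Consequences of choosing the chain}\label{sec:consequences}

\subsection{Balls in an intermediate metric}

\begin{proposition}\label{prop:eps}
For every outcome, every $t\in T$ and every $0<\varepsilon\le1$,
\[
 \Ch_\mu(t)\le8\,\G_\mu\big(\max(\sigma,\varepsilon d);t\big)
 +D\Delta_d\big(4+\log_2(1/\varepsilon)\big).
\]
In particular,
\begin{equation}\label{eq:two}
 \Ch_\mu(t)\le C\min\big\{\G_\mu(d;t)+D\Delta_d,\
 \G_\mu(\sigma;t)+D\Delta_d\big(1+\log\ell(\{t\})\big)\big\}.
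\end{equation}
\end{proposition}

\begin{proof}
Put $\delta=\max(\sigma,\varepsilon d)\le d$ and $r_n=2^{-n}\Delta_\delta$. Use
$S_n=\ball_\delta(t,r_n)$ until the diameter is zero, and then append $\{t\}$ at
no cost. We have
\[
 \Delta_\sigma(S_n)\sqrt{\ell(S_{n+1})}
 \le8\int_{r_{n+2}}^{r_{n+1}}\sqrt{\ell(\ball_\delta(t,r))}\,dr,\qquad
 \Delta_d(S_n)\le\Delta_d\min(1,2^{1-n}/\varepsilon).
\]
Summation proves the first claim. Balls for $\delta$ and $\sigma$ coincide at
radii $r\ge\varepsilon\Delta_d$, so
$\G_\mu(\delta;t)\le\G_\mu(\sigma;t)+\varepsilon\Delta_d\sqrt{\ell(\{t\})}$. The
choices $\varepsilon=1$ and $\varepsilon=\ell(\{t\})^{-1/2}$ give \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:osc}]
Replace $\mu$ by the average of $\mu$ and the uniform measure. This at most
doubles each $\ell(S)$, and it ensures $\ell(\{t\})\le\log(2e|T|)$. Now combine
\eqref{eq:main} and \eqref{eq:two}.
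\end{proof}

\subsection{Countable suprema and random signs}

For predictable Gaussian sums, the weight $D\sqrt{p+\log k}$ of
\cite{CvW24,BL26} splits into its two factors.

\begin{corollary}[Weighted maximal inequality]
For predictable sequences $B^1,B^2,\dots$ and $p\ge1$,
\[
 \Big\|\sup_k\big(M^*(B^k)-2D\sn{B^k}\big)_+\Big\|_{L^p}
 \le60\Big\|\sup_k\sqrt{p+\log k}\,\wn{B^k}\Big\|_{L^p}.
\]
\end{corollary}

\begin{proof}
Assume the right-hand side is finite. In Proposition~\ref{prop:average}, take
$\pi_m(k)=1/(k(k+1))$, the point mass $\eta$ at $k$, and $q=2\log(ek)$. Then
$Y(B^k)\le30\wn{B^k}\sqrt{\log(ek)}+10\sqrt{p\zeta W}$, and $30+10\sqrt8<60$.
\end{proof}

\begin{remark}[Random signs]
Theorems~\ref{thm:main} and~\ref{thm:hilbert} remain true when the $\gamma_i$ are
vectors of independent symmetric signs. The metrics are unchanged and the
constants are multiplied by $\sqrt{\pi/2}$. Indeed, multiply each sign by the
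modulus of a new independent Gaussian, revealed at the same step. This gives a
Gaussian-driven field $\tilde f$ with the same coefficients and
$\E[\tilde f\mid\F_N]=\sqrt{2/\pi}\,f$. The functionals are $\F_N$-measurable, so
conditional Jensen applies.
\end{remark}

\section{Hilbert spaces and predictable low-rank approximation}\label{sec:hilbert}

In this section $X$ is a Hilbert space and $D=1$. We identify a sequence $U$ with
the operator $h\mapsto\sum_iU_ih_i$. Then $\wn U$ is its operator norm and $\sn U$
its Hilbert--Schmidt norm. With $s_1(U)\ge s_2(U)\ge\cdots$ denoting singular
values, set
\[
 \kappa_U(\rho)=\sum_ls_l(U)\ind_{\{s_l(U)>\rho\}},\qquad\text{so that}\qquad
 \int_0^\infty\kappa_U(\rho)\,d\rho=\sn U^2.
\]
Call $L$ a \emph{$\rho$-approximant} of $U$ if
\[
 \wn{U-L}\le4\rho\qquad\text{and}\qquad\rank L\le\kappa_U(\rho)/\rho.
\]

\subsection{Two deterministic lemmas}

Truncating the singular value decomposition gives an approximant, but destroys
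predictability. The first lemma avoids this, and needs only an approximation to
$U$ as input.

\begin{lemma}[Approximation without looking ahead]\label{lem:online}
For each $\rho>0$ there is a Borel map $B\mapsto\Ap_\rho(B)$, whose $i$th term
depends only on $B_1,\dots,B_i$, with the following properties.
\begin{enumerate}
\item[(a)] $\Ap_\rho(B)=0$ if $\wn B<3\rho$, and always
$\wn{\Ap_\rho(B)}\le2\wn B$.
\item[(b)] $\Ap_\rho(B)$ is a $\rho$-approximant of every $U$ with
$\wn{U-B}\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=3\rho$ and $B(s)=B_i$ for $s\in[i-1,i)$. We construct finite-rank
operators $0\le V(s)\le\tau^2I$ satisfying
\[
 V(s)=\int_0^sP(r)B(r)B(r)^*P(r)\,dr,
\]
where $P(s)$ is the orthogonal projection onto the orthogonal complement of
$E(s)=\ker(\tau^2I-V(s))$.

Suppose this is done up to $s_0\in[i-1,i)$. Continue by
\[
 V(s)=V(s_0)+(s-s_0)P(s_0)B_iB_i^*P(s_0)
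\]
until $s=i$ or the norm of $V(s)$ on $E(s_0)^\perp$ reaches $\tau^2$. This takes
positive time, and $E(s)=E(s_0)$ before the stop. A stop of the second kind
strictly enlarges $E(s)$. Since
$\tau^2\dim E(s)\le\operatorname{tr}V(s)\le\sn B^2$, we reach $s=N$ after finitely
many stops. Define $L=\Ap_\rho(B)$ by
\[
 L_i=\int_{i-1}^i(I-P(s))B_i\,ds.
\]
All operations are Borel, and $L_i$ uses only $B_1,\dots,B_i$. For $x\in X$,
\[
 \sum_i|(B_i-L_i)^*x|^2\le\int_0^N|B(s)^*P(s)x|^2\,ds
 =\langle V(N)x,x\rangle\le\tau^2\|x\|^2.
\]
Thus $\wn{B-L}\le\tau$. The range of $L$ lies in $E(N)$; let $k=\dim E(N)$.

The spaces $E(s)$ form a finite increasing chain. Choose an orthonormal basis
$x_1,\dots,x_k$ of $E(N)$ adapted to it, so that $P(s)x_l\in\{0,x_l\}$ for all
$s,l$. The functions $u_l(s)=\tau^{-1}B(s)^*P(s)x_l$ are orthonormal in
$\bigoplus_iL^2([i-1,i);\R^{m_i})$, because $V(N)=\tau^2I$ on $E(N)$. On that
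space, the operator $\tilde Bu=\int_0^NB(s)u(s)\,ds$ satisfies
$\tilde B\tilde B^*=BB^*$, and
\[
 \langle\tilde Bu_l,x_l\rangle=\tau^{-1}\int_0^N|B(s)^*P(s)x_l|^2\,ds=\tau.
\]
Ky Fan's variational formula for sums of singular values now gives
\begin{equation}\label{eq:KyFan}
 3\rho k\le\sum_{l\le k}s_l(B).
\end{equation}
If $\wn B<3\rho$, this forces $k=0$. Otherwise $\wn L\le\wn B+3\rho\le2\wn B$.
This proves (a). If $\wn{U-B}\le\rho$, then $\wn{U-L}\le4\rho$ and
$s_l(B)\le s_l(U)+\rho$. So \eqref{eq:KyFan} gives
$3\rho k\le\kappa_U(\rho)+2\rho k$, which proves (b).
\end{proof}

\begin{lemma}[Distance between approximants]\label{lem:distance}
Let $L$ be a $\rho$-approximant and $L'$ a $\rho'$-approximant of $U$, where
$0<\rho'\le\rho$. Then
\[
 \sn{L-L'}^2\le256\int_{\rho'/2}^\rho\kappa_U(r)\,dr,\qquad
 \sn{U-L'}\le17\sn U.
\]
\end{lemma}

\begin{proof}
Let $n(r)$ be the number of singular values of $L-L'$ exceeding $8r$. It vanishes
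for $r\ge\rho$. Since $\kappa_U$ is nonincreasing, we always have
$n(r)\le\rank(L-L')\le2\kappa_U(\rho')/\rho'$.

For $\rho'\le r\le\rho$, let $U_r$ be the part of the singular value decomposition
of $U$ above $r$. Then $\wn{U_r-L'}\le5r$ and $\rank(L-U_r)\le2\kappa_U(r)/r$.
Hence $n(r)\le2\kappa_U(r)/r$. It follows that
\[
 \sn{L-L'}^2=128\int_0^\rho r\,n(r)\,dr
 \le128\rho'\kappa_U(\rho')+256\int_{\rho'}^\rho\kappa_U
 \le256\int_{\rho'/2}^\rho\kappa_U.
\]
Taking $\rho$ large and $L=0$ gives $\sn{L'}\le16\sn U$, and the second claim
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hilbert}}

A weak ball and a strong ball can both have large mass while their intersection
does not. We therefore sample one point from each and combine them. For
$v,w\in T$ and $\rho\in2^{\Z}$, define the predictable sequence
\[
 A^\rho(v,w)=A(w)+\Ap_\rho\big(A(v)-A(w)\big).
\]
If $\sigma(t,v)\le\rho$, its second term is a $\rho$-approximant of $A(t)-A(w)$.
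In that case
\begin{equation}\label{eq:both}
 \wn{A^\rho(v,w)-A(t)}\le4\rho,\qquad\sn{A^\rho(v,w)-A(t)}\le17\,d(t,w).
\end{equation}

\emph{The fixed measures.} For $\theta=(\rho,v,w,\rho',v',w')$, put
$B^\theta=A^{\rho'}(v',w')-A^\rho(v,w)$. By Lemma~\ref{lem:online}(a),
$\wn{B^\theta}\le5\Delta_\sigma$. Let $\pi_m$ be the law obtained from the
following independent choices. Set $\rho=2^{m-3}$, and $\rho'=2^{-a}\rho$ with
probability $2^{-a}$, $a\ge1$. Sample $v,v',w$ from $\mu$. With probability $1/2$
set $w'=w$, and otherwise sample $w'$ from $\mu$. We may assume
$\Delta_\sigma\in L^p$. Proposition~\ref{prop:average} then supplies $\zeta$ with
$\|\zeta\|_{L^p}\le40\|\Delta_\sigma\|_{L^p}$.

\emph{The radii.} Fix $t$ and an outcome with $\Delta_\sigma>0$; otherwise
$f^*=0$. For integers $n,b\ge0$, let
\[
 e_n=\min\{r\ge0:\ell(\ball_\sigma(t,r))\le2^n\},\qquad
 r_b=\min\{r\ge0:1+\log\ell(\ball_d(t,r))\le2^b\}.
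\]
Write $e_n=\int_0^{\Delta_\sigma}\ind_{\{r<e_n\}}\,dr$ and sum a geometric series
under the integral. Doing the same for $r_b$, we obtain
\begin{equation}\label{eq:radii}
 \sum_n2^{n/2}e_n\le4\G_\mu(\sigma;t),\qquad
 \sum_b2^{b/2}r_b\le4\Lambda_\mu(d;t).
\end{equation}
Let $\rho_0$ be the power of two in $[\Delta_\sigma,2\Delta_\sigma)$. Let $\rho_n$
be the least power of two that is at least $\max(e_n,2^{-n}\rho_0)$. Then
$\rho_n$ is nonincreasing and tends to zero, and
\begin{equation}\label{eq:rho}
 \sum_n2^{n/2}\rho_n\le\sum_n2^{n/2}(2e_n+2^{-n}\rho_0)\le15\,\G_\mu(\sigma;t).
\end{equation}
Divide the levels $n$ into blocks. Block $b$ consists of the $2^{b+1}$ integers
with $2(2^b-1)\le n<2(2^{b+1}-1)$. For $n$ in block $b$, put
\[
 S_n=\ball_\sigma(t,\rho_n),\qquad S_n'=\ball_d(t,r_b),\qquad
 \bar A_n=\iint A^{\rho_n}(v,w)\,d\mu_{S_n}(v)\,d\mu_{S_n'}(w).
\]
Both balls have mass at least $e^{-2^n}$; for $S_n'$, use $e^{2^b-1}\le2^n$. We
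have $S_0=S_0'=T$, so $\bar A_0=\int A\,d\mu$ by Lemma~\ref{lem:online}(a). By
\eqref{eq:both}, $\wn{\bar A_n-A(t)}\to0$.

\emph{The links.} Let $n_0=0$, and let $n_1<n_2<\cdots$ be the levels at which
$\rho_n<\rho_{n-1}$. For link $i$, write $n=n_i$ and $n'=n_{i+1}$. Define $\eta_i$
by setting $\rho=\rho_n$, $\rho'=\rho_{n'}$ and sampling $v,v',w$ independently
from $\mu_{S_n},\mu_{S_{n'}},\mu_{S_n'}$. If $n$ and $n'$ are in the same block,
set $w'=w$. Otherwise sample $w'$ independently from $\mu_{S'_{n'}}$. In both
cases $\int B^\theta\,d\eta_i=\bar A_{n'}-\bar A_n$. Telescoping gives
\begin{equation}\label{eq:telescope}
 f^*(t)\le\sum_i\int Y(B^\theta)\,d\eta_i+2\sum_i\int\sn{B^\theta}\,d\eta_i.
\end{equation}

\emph{The first sum.} Since $\rho_n/\rho_{n'}\le2^{n'}$, for $2^m=8\rho_n$ we have
\[
 \eta_i\le2^{n'+1}e^{4\cdot2^{n'}}\pi_m\le e^{5\cdot2^{n'}}\pi_m.
\]
By \eqref{eq:both}, $\wn{B^\theta}\le2^m$ on the support of $\eta_i$. Moreover,
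$\rho_n=\rho_{n'-1}$ and $\rho_{n_i}\le2^{-i}\rho_0$. Thus \eqref{eq:average} and
\eqref{eq:rho} bound the first sum in \eqref{eq:telescope} by
$C\G_\mu(\sigma;t)+C\sqrt{p\zeta\Delta_\sigma}$.

\emph{The second sum.} At most $2^{b+1}$ links have both ends in block $b$. In all
of them, $w=w'$ has the same law, carried by $\ball_d(t,r_b)$. Fix such a $w$ and
put $U=A(t)-A(w)$. For link $i$, Lemma~\ref{lem:distance} gives, uniformly in
$v,v'$,
\[
 \sn{B^\theta}\le16\Big(\int_{\rho_{n_{i+2}}}^{\rho_{n_i}}\kappa_U\Big)^{1/2}.
\]
These intervals cover almost every point at most twice, and
$\int_0^\infty\kappa_U\le r_b^2$. By Cauchy--Schwarz and integration in $w$, these
links contribute at most $32\cdot2^{b/2}r_b$ to
$\sum_i\int\sn{B^\theta}\,d\eta_i$. At most one link starts in block $b$ and ends
in a later block. By \eqref{eq:both}, it contributes at most $34r_b$. In view of
\eqref{eq:radii}, we conclude that
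\[
 f^*(t)\le C\G_\mu(\sigma;t)+C\Lambda_\mu(d;t)+C\sqrt{p\zeta\Delta_\sigma}.
\]
Cauchy--Schwarz gives \eqref{eq:hilbert}. For the last assertion of the theorem,
average $\mu$ with the uniform measure, after which
$\Lambda_\mu(d;t)\le C\Delta_d\sqrt{\LL(T)}$. The other entry of the minimum
follows from $\G_\mu(\sigma;t)+\Lambda_\mu(d;t)\le2\G_\mu(d)$.
\qed

\section{Why the iterated logarithms cannot be lowered}\label{sec:sharp}

\subsection{Aligning $K$ Gaussian vectors}\label{subsec:tree}

Let $Z_n=\{1,\dots,K\}\times\{1,\dots,R\}^n$ for $0\le n\le K$. For $z\in Z_K$,
let $z_n\in Z_n$ be its initial segment. Let $\Hh=L^2(Z_K)$ for the uniform
probability measure. Take independent standard Gaussian vectors
$g_n\in\R^{Z_n}$, $1\le n\le K$. For $s\in\{\pm1\}^{Z_{n-1}}$, define
$F_n(s)\in\Hh$ by
\[
 F_n(s)(z)=s(z_{n-1})\,g_n(z_n)\prod_{l>n}\sgn g_l(z_l).
\]
Given $g_{n+1},\dots,g_K$, this is the image of $g_n$ under $|Z_n|^{-1/2}$ times
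an isometry. The random signs $s_n^*(z_{n-1})=\prod_{1\le l<n}\sgn g_l(z_l)$ align
all $K$ vectors. Indeed, with $\chi(z)=\prod_{l=1}^K\sgn g_l(z_l)$, we have
$F_n(s_n^*)(z)=|g_n(z_n)|\chi(z)$. Hence
\begin{equation}\label{eq:align}
 \sgn F_n(s_n^*)=\chi\ \text{ a.s.},\qquad
 \E\langle F_n(s_n^*),\chi\rangle=\sqrt{2/\pi}.
\end{equation}

Both examples use $J$ independent copies of this construction, with
$J\le K^{10}$. The parameter set is $T=\prod_{n=1}^KT_n$, where
$T_n=(\{\pm1\}^{Z_{n-1}})^J$, and $\mu$ is uniform. In both we shall have
\begin{equation}\label{eq:weakex}
 \sigma(t,u)\le2\sum_{n:\,t_n\ne u_n}\sqrt{J/|Z_n|}.
\end{equation}
The parameters that agree with $t$ at levels $1,\dots,k$ form a set with
$\ell\le4J|Z_{k-1}|$. By \eqref{eq:weakex}, this set lies in the weak ball about
$t$ of radius $2\sum_{n>k}\sqrt{J/|Z_n|}$. Therefore
\begin{equation}\label{eq:Gammaex}
 \G_\mu(\sigma)\le\sum_{k=1}^K2\sqrt{J/|Z_k|}\cdot2\sqrt{J|Z_{k-1}|}
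 =\frac{4JK}{\sqrt R}.
\end{equation}
Also $|T|\ge2^K$ and $\LL(T)\le\log(4eJKR^{K-1})\le CK\log R$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Take $J=1$ and $X=\Hh$. Reveal $g_K,\dots,g_1$ in this order, and add $F_n(t_n)$
when $g_n$ is revealed. The coefficients are predictable, \eqref{eq:weakex} holds,
and $\Delta_d\le2\sqrt K$. Since $f_N(-t)=-f_N(t)$, \eqref{eq:align} gives
$O\ge2\sqrt{2/\pi}\,K$. Now use \eqref{eq:Gammaex}.
\end{proof}

\begin{remark}[The size of the gain]\label{rem:gain}
In this example $d$ is deterministic, and $d(t,u)\le1$ forces $t_K$ and $u_K$ to
differ in at most a quarter of their coordinates. Average over uniform $t$ and use
Hoeffding's inequality. For any probability measure $\mu'$, some ball of radius
$1$ then has mass at most $\exp(-|Z_{K-1}|/8)$. So
$\G_{\mu'}(d)\ge(KR^{K-1}/8)^{1/2}$. For $R=2$ and $p=1$, the bound \eqref{eq:BL}
is thus exponential in $K$, whereas Theorem~\ref{thm:hilbert} gives the true order
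$K$.
\end{remark}

\subsection{A smooth norm on a tree}

In the Euclidean example the $K$ levels act at different times, which costs
$\sqrt K$ in $\Delta_d$. We now build a space in which they can act simultaneously
at bounded cost.

Put $b=K^9$ and $J=Kb$. For $u\in\Hh^b$, write $|u|_1=\sum_j\|u_j\|_\Hh$ and
$|u|_2^2=\sum_j\|u_j\|_\Hh^2$. A \emph{letter} is an element $x$ of
$(\{\pm1\}^{Z_K})^b$. The pairing $\langle u,x\rangle=\sum_j\langle u_j,x_j\rangle$
satisfies $|\langle u,x\rangle|\le|u|_1$. A \emph{word} is a sequence
$a=(a_0,\dots,a_{e-1})$ of letters, of length $|a|=e\in\{0,\dots,K-1\}$. Its prefix
of length $e'$ is denoted $a|e'$.

Let $X$ be the space of families $y=(y_a)$ indexed by words, with blocks
$y_a\in\Hh^b$. Define
\[
 \lambda_a(y)=\sum_{e<|a|}\langle y_{a|e},a_e\rangle,\qquad
 [y]=\max_a\big(|\lambda_a(y)|+|y_a|_1\big).
\]

\begin{lemma}\label{lem:norm}
There is a $(2,45\sqrt J)$-smooth norm on $X$ such that $[y]\le5\|y\|$ for all
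$y$, and $\|y\|\le[y]$ whenever $y$ has at most $K$ nonzero blocks.
\end{lemma}

\begin{proof}
The function $\phi(u)=\sum_j(\|u_j\|_\Hh^2+b^{-2})^{1/2}$ on $\Hh^b$ is smooth and
convex, and
\[
 |u|_1\le\phi(u)\le|u|_1+1,\qquad|\phi'(u)[h]|\le|h|_1,\qquad
 \phi''(u)[h,h]\le b|h|_1^2.
\]
Put
\[
 v_a^\pm(y)=\pm\lambda_a(y)+\phi(y_a)-2K-3|a|,\qquad
 \Phi(y)=\sum_{a,\pm}\big(v_a^\pm(y)\big)_+^3+K^{-3}\sum_a|y_a|_2^2.
\]
Then $\Phi$ is even, convex, coercive and $C^2$, with $\Phi(0)=0$. Let $\nu$ be the
norm with unit ball $\{\Phi\le1\}$, and set $\|y\|=K\nu(y)$.

If $\Phi(y)\le1$, then every $v_a^\pm(y)\le1$, so $[y]\le5K$. If $[y]\le K$ and $y$
has at most $K$ nonzero blocks, then every $v_a^\pm(y)\le0$ and $\Phi(y)\le1$. This
proves both comparisons.

To prove smoothness, fix $y$ with $\Phi(y)=1$. We first count the positive terms.
If $a$ is nonempty and $a'$ is $a$ without its last letter, then
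\[
 v_a^\pm(y)\le v_{a'}^\pm(y)+\phi(y_a)-3\le|y_a|_1-1.
\]
So $v_a^\pm(y)>0$ implies $|y_a|_2^2>1/b$, which holds for at most $bK^3=K^{12}$
words. Allowing for the empty word and both signs, at most $4K^{12}$ terms are
positive. Write $\Sigma_i=\sum_{a,\pm}(v_a^\pm(y))_+^i$. Since $\Sigma_3\le1$,
H\"older's inequality gives $\Sigma_1\le(4K^{12})^{2/3}\le3K^8$.

If $\nu(h)\le1$, then $[h]\le5K$ and $K^{-3}\sum_a|h_a|_2^2\le1$. Hence
\[
 \Phi''(y)[h,h]\le6(5K)^2\Sigma_1+3b(5K)^2\Sigma_2+2\le452J+75JK\Sigma_2.
\]
By convexity, $\Phi'(y)[y]\ge\Phi(y)-\Phi(0)=1$. Each positive term $v=v_a^\pm$
satisfies $v'(y)[y]\ge v(y)-v(0)\ge K$, so also $\Phi'(y)[y]\ge3K\Sigma_2$.
Therefore
\begin{equation}\label{eq:curvature}
 \Phi''(y)[h,h]\le480J\,\nu(h)^2\,\Phi'(y)[y]\qquad\text{for all }h\in X.
\end{equation}

By the implicit function theorem, $\nu$ is $C^2$ away from zero. Put
$n(s)=\nu(y+sh)$ and $\tilde h=h-n'(0)y$. Then $|n'(0)|\le\nu(h)$ and
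$\nu(\tilde h)\le2\nu(h)$. Differentiating $\Phi((y+sh)/n(s))=1$ twice at $s=0$
gives
\[
 \Phi'(y)[\tilde h]=0,\qquad n''(0)\,\Phi'(y)[y]=\Phi''(y)[\tilde h,\tilde h].
\]
By \eqref{eq:curvature}, $(n^2)''(0)\le2(1+1920J)\nu(h)^2$. By homogeneity this
holds at every $y\ne0$. Integrate along segments avoiding zero and extend by
continuity. This gives \eqref{eq:smooth} with $D^2=1+1920J\le45^2J$.
\end{proof}

\subsection{Running all levels simultaneously}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Use the space of Lemma~\ref{lem:norm}, with $D=45\sqrt J=45K^5$. Index $J$
independent copies of the construction in Section~\ref{subsec:tree} by $(e,j)$,
where $0\le e<K$ and $1\le j\le b$. A parameter is $t=(t_n^{e,j})$. At level $n$ it
determines the letters
\[
 x_n^e(t)=\big(\sgn F_n^{e,j}(t_n^{e,j})\big)_{j\le b},\qquad0\le e<K.
\]
Let $y_n^{e,j}(t)\in X$ have the entry $F_n^{e,j}(t_n^{e,j})$ in position $j$ of
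the block indexed by the word $(x_n^0(t),\dots,x_n^{e-1}(t))$, and zeros elsewhere.

Time runs through the pairs $(i,j)$, with $-K\le i\le K-2$ and $1\le j\le b$, in
lexicographic order. Thus $N\le2J$. At time $(i,j)$, reveal all $g_n^{e,j}$ with
$e-n=i$, and add the corresponding vectors $y_n^{e,j}(t)$ to the field.

\emph{Predictability.} The vector $y_n^{e,j}(t)$ is linear in $g_n^{e,j}$. Its
coefficient involves only $g_l^{e,j}$ with $l>n$, and $g_l^{e',j'}$ with $e'<e$ and
$l\ge n$. All of these were revealed earlier.

\emph{The weak metric.} The coefficients at level $n$ depend on $t$ only through
$t_n$. A vector with a single nonzero block $u$ has norm at most $|u|_1$. So the
level-$n$ coefficients map $h=(h^{e,j})$ to a vector of norm at most
\[
 |Z_n|^{-1/2}\sum_{e,j}|h^{e,j}|\le\sqrt{J/|Z_n|}\,|h|.
\]
This proves \eqref{eq:weakex}, and hence \eqref{eq:Gammaex}.

\emph{The strong metric.} Fix $t$ and a time, and condition on the past. The
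increment $y$ has at most $K$ nonzero blocks. They sit at known words $a^{(n)}$ of
distinct lengths, and their entries $F_n$ are independent. For any word $a$,
consider the longest $a^{(n)}$ that is a prefix of $a$, possibly $a$ itself. Then
$|\lambda_a(y)|+|y_a|_1\le|\lambda_{a^{(n)}}(y)|+\|F_n\|_\Hh$. If there is no such
prefix, the left-hand side is zero. Thus
\[
 \|y\|\le[y]\le\max_n|\lambda_{a^{(n)}}(y)|+\max_n\|F_n\|_\Hh.
\]
Each $\lambda_{a^{(n)}}(y)$ is centered, with variance at most
$\sum_{l\ge1}|Z_l|^{-1}\le1/K$. So the first maximum has second moment at most $1$.
Each $\|F_n\|_\Hh^2$ has mean $1$ and variance $2/|Z_n|$, so
\[
 \E\max_n\|F_n\|_\Hh^2\le1+\Big(\sum_{n\ge1}2/|Z_n|\Big)^{1/2}\le2.
\]
Every coefficient therefore has $\gamma$-norm at most $1+\sqrt2$. It follows that
$\Delta_d\le8\sqrt J$ and $D\Delta_d\le360J$.

\emph{The oscillation.} Let $t^*$ consist of the signs $s_n^*$ in every copy. By
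\eqref{eq:align}, $x_n^e(t^*)=\chi^e:=(\chi^{e,j})_{j\le b}$ for all $n$. So all
levels write along the same word $a=(\chi^0,\dots,\chi^{K-2})$. The functional
\[
 \lambda(y)=\sum_{e=0}^{K-1}\langle y_{a|e},\chi^e\rangle
\]
satisfies $|\lambda(y)|\le[y]\le5\|y\|$, and \eqref{eq:align} gives
$\E\lambda(f_N(t^*))=\sqrt{2/\pi}\,JK$. The parameter $-t^*$ produces the letters
$-\chi^e$. Only its block at the empty word contributes to $\lambda$, and
$\lambda(f_N(-t^*))\le0$. Hence $O\ge JK/7$. Together with \eqref{eq:Gammaex} and
the bound on $D\Delta_d$, this proves (i).
\end{proof}

For the last assertion of Theorem~\ref{thm:sharp}, fix $R$ so large that
$C_0\G_\mu(\sigma)\le O/2$ in both examples. Then \eqref{eq:false} forces
$\psi(\LL(T))\ge K/C$ in case (i), and $\psi(\LL(T))\ge\sqrt K/C$ in case (ii). Let
$K\to\infty$, and recall that $\LL(T)\to\infty$ and $\LL(T)\le CK\log R$.
\qed

\section{What is established, and what remains open}

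For finite families of predictable Gaussian sums, the entropy in \eqref{eq:BL} can
be computed in the realized weak metric, with a constant free of $D$. The
worst-case price is of order $D\Delta_d\LL(T)$ over all $2$-smooth spaces, and of
order $\Delta_d\sqrt{\LL(T)}$ over Hilbert spaces. These statements do not
characterize the size of an individual field. For example, \eqref{eq:KMR} is better
for deterministic Euclidean coefficients. As in \cite{BL26}, the measure is fixed
before the noise.

Two questions are not settled here. The smoothness constant in
Theorem~\ref{thm:sharp}(i) grows with $K$, so the best power of $\LL(T)$ in one
fixed non-Hilbertian space, such as $L^q$ with $2<q<\infty$, is not determined. We
also do not know whether, in every $2$-smooth space, \eqref{eq:main} has a version
with two separate ball-mass integrals as in \eqref{eq:hilbert}, the strong one
having integrand $D(1+\log\ell)$.

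\end{document}
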